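# SOLVING THE SPLIT BREGMAN SYSTEM OF PLANAR SPARSE-VIEW TOMOGRAPHY IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each split Bregman step for total variation tomography requires a solve with $\mu\nabla^T\nabla+\lambda P^TP$, where $P$ contains the ray–pixel intersection lengths. Linearized methods were introduced because this matrix had no known exploitable structure. We find such a structure for $n\times n$ images and $m\le n$ parallel-beam or fan-beam views. We assume that the views are separated by angles of order at least $1/m$ and that neighbouring rays are between one and a bounded number of pixels apart. For fan beams, the sources lie on a circle of radius at least $2n$ and of order $n$, and the rays meet the inscribed disc. In data space, explicit bidiagonal factors move all but $\tilde O(m^2+\sqrt n)$ eigenvalues into an interval independent of $n$, $m$, $\lambda$, $\mu$ and arbitrary positive ray weights. We deduce a randomized solver using $\tilde O(mn^2+m^4n)$ exact arithmetic operations. After one preprocessing of cost $\tilde O(m^3n^3)$, each right-hand side costs $\tilde O(mn^2+m^4)$. The accuracy, the ratio $\lambda/\mu$ and the weights enter only through logarithms. Up to these logarithms, the full step therefore matches the $O(mn^2)$ cost of a linearized step when $m\le n^{1/3}$, and after preprocessing when $m\le n^{2/3}$.

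**Key words.** Split Bregman iteration, sparse-view X-ray computed tomography, preconditioning, nearly linear time, spectral sparsification.

**AMS subject classifications.** 65F08, 65R32, 68W20, 92C55

## 1. Introduction

Sparse-view X-ray computed tomography (CT) reduces the radiation dose by measuring few projections. The missing information is commonly supplied by total variation regularization,

$$\min_f\ \|\nabla f\|_1+\frac\lambda2\|Pf-g\|_2^2. \tag{1.1}$$

Here $f$ is an $n\times n$ image, $g$ contains the data of $m$ views, and each entry of $P$ is the length of a ray inside a pixel. The split Bregman iteration [12] with penalty $\mu$ reduces (1.1) to shrinkage operations and linear systems

$$Af=r,\qquad A=\nabla^T\nabla+P^TWP, \tag{1.2}$$

where $W=(\lambda/\mu)I$. We allow any positive diagonal $W$, which also covers statistically weighted data.

For denoising and Fourier sampling, the corresponding systems are solved by fast transforms. Chen and Xu [6] pointed out that no comparable structure was known for CT. They therefore replaced the solve by a linearized step costing $O(mn^2)$ operations, the cost of multiplying by the sparse matrix $P$. This leaves the question of whether the full step really has to be much more expensive.

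Many practical ways of handling (1.2) have been developed. They include circulant and shift-variant preconditioners [11, 20], near-circulant splitting [21], sparse Fourier approximations [3], multilevel methods [8], ramp filtering in data space [15], and low-rank preconditioners [22]. As far as we know, none comes with a nearly linear bound for solving (1.2). Among general methods, storing a dense inverse in data space gives a cost of order $m^2n^2$ per solve. Row sampling [7, 16], combined with a multilevel factorization of the Laplacian, gives $\tilde O(mn^2+(mn)^\omega)$, where $\omega$ is any admissible exponent of matrix multiplication.

We prove three results for the scans of Subsection 3.1. These have separated views and a bounded ray spacing of at least one pixel. They include equally spaced parallel views with unit ray spacing, limited-angle scans, and fan beams through the inscribed disc.

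1. An explicit preconditioner leaves only $O((m^2+\sqrt n)\log^3n)$ outlying eigenvalues in data space, uniformly in $W$ (Theorem 4.3).
2. System (1.2) can be solved with high probability in $\tilde O(mn^2+m^4n)$ operations (Theorem 4.7).
3. After a preprocessing of cost $\tilde O(m^3n^3)$, each right-hand side costs $\tilde O(mn^2+m^4)$ (Theorem 4.8). This bound governs the split Bregman iteration, whose matrix stays fixed (Corollary 4.9).

Here $\tilde O$ hides powers of $\log(\chi/\varepsilon)$, where $\varepsilon$ is the relative accuracy and

$$\chi=n\max\{1,\|W\|,\|W^{-1}\|\}.$$

The matrix $P$ is treated exactly, including its pixel-scale aliasing.

The main observation is that the difference of two neighbouring rays measures $\nabla f$ in a thin strip. Strips from different views overlap little, so the views interact strongly in only about $m^2$ dimensions. Removing these dimensions by iterating with $P$ would be too expensive. We show that it can be done with a much sparser matrix, built from sampled pixels and coarse hat functions.

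Several ingredients are classical. Interactions between views of the continuous transform on a disc were studied in [13, 17]. Our overlap count follows Córdoba's argument for the Kakeya maximal function [9]. We also use multilevel frames [4, 18], leverage score sampling [7, 23], continuation through diagonal shifts [14, 16], and additive preconditioning [19]. What is new is the spectral theorem for the discrete CT matrix, the resulting bound on leverage scores at each scale, and the running times.

Section 2 recalls the iteration and the tools. Section 3 presents the algorithms, Section 4 analyzes them, and Section 5 discusses their scope.

## 2. The split Bregman iteration and classical tools

Let $\Omega=[0,n)^2$, divided into half-open unit pixels. We identify an image with a step function on $\Omega$. The operator $\nabla$ takes differences across all interior pixel edges. Unmarked norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|f\|_A^2=f^TAf$. We write $X\asymp X'$ if $cX\preceq X'\preceq CX$ for positive constants $c,C$.

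We count exact real operations, including square roots. Only in the optional preprocessing do we use a symmetric eigendecomposition, with the customary cubic cost.

### 2.1. Split Bregman iteration

Starting from $f^0=0$ and $s^0=0$, the iteration is

$$\begin{cases}
d^{k+1}=\operatorname{shrink}(\nabla f^k+s^k),\\
Af^{k+1}=\nabla^T(d^{k+1}-s^k)+P^TWg,\\
s^{k+1}=s^k+\nabla f^{k+1}-d^{k+1}.
\end{cases}\tag{2.1}$$

The shrinkage is the proximal map of $\mu^{-1}\|\cdot\|_1$, isotropic or anisotropic. Convergence with exact solves is studied in [5]. The second line is the only difficult one.

### 2.2. The Laplacian and its multilevel factorization

Let $v_0$ have all entries equal to $n^{-2}$, so that $v_0^Tf$ is the mean of $f$. Put

$$L=\nabla^T\nabla+v_0v_0^T.$$

The orthonormal cosine basis diagonalizes $L$, and its entries are at most $2/n$ in modulus. The eigenvalue is $n^{-2}$ at frequency $0$ and at least $4|k|^2/n^2$ at frequency $k\ne0$. Hence $L^{-1}$ can be applied in $O(n^2\log n)$ operations, and

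$$L\asymp\nabla^T\nabla+n^{-2}I,\qquad v^TL^{-1}v\le C\log n\,\|v\|_1^2. \tag{2.2}$$

**LEMMA 2.1.** *There is an explicit matrix $\Psi$ with $\Psi\Psi^T\asymp L^{-1}$, whose columns are divided into dyadic levels $1\le w\le2n$. Level $w$ has $O(n^2/w^2)$ columns. Each such column $\psi$ is supported in a square of side $O(w)$ and satisfies $\|\psi\|_\infty\le1$ and $\|\nabla\psi\|_\infty\le1/w$. The supports within a level have bounded overlap.*

*Proof.* We use the following theorem [4, 18]. Split the unit square into two triangles and refine uniformly $j$ times. For a continuous piecewise linear function $u$ on the finest mesh, $\|u\|_{H^1}^2$ is equivalent to the least sum of squared coefficients in a representation of $u$ by the nodal hat functions of all levels. The constants do not depend on $j$.

Choose $n-1\le2^j<2(n-1)$, and let the columns of $\Psi$ be these hats restricted to an $n\times n$ corner of the nodes. Restriction does not increase $\|\nabla f\|^2+n^{-2}\|f\|^2$, and extension by reflection increases it at most fourfold. Therefore

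$$f^T(\Psi\Psi^T)^{-1}f=\min_{\Psi p=f}\|p\|^2\asymp f^TLf.$$

The other properties are those of hat functions. $\square$

### 2.3. Conjugate gradients and sampling

We use three standard facts.

**(CG)** After $k$ conjugate gradient steps from zero for a positive definite matrix, the relative error in the energy norm is at most the maximum of $|\pi|$ on the spectrum, for every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. In particular, condition number $\kappa$ allows accuracy $\eta$ in $O(\sqrt\kappa\log(2/\eta))$ steps [2].

**(JL)** A normalized random sign matrix with $O(\log(2N/\eta))$ rows preserves the squared norms of $N$ given vectors within a factor $2$, with probability at least $1-\eta$ [1].

**(S)** Let $X=X_0+\sum_\nu v_\nu v_\nu^T$ be positive definite of order $N$, with $X_0\succeq0$. Keep each $\nu$ independently with probability

$$p_\nu\ge\min\{1,\ C\log(2N/\eta)\,v_\nu^TX^{-1}v_\nu\}.$$

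With probability at least $1-\eta$, the matrix $X_0+\sum_{\text{kept}}v_\nu v_\nu^T/p_\nu$ lies between $X/2$ and $3X/2$ [7, 23, 24].

## 3. The data-space algorithm

### 3.1. Scanning geometry

Fix $a\ge2$. From now on constants depend only on $a$, and we assume $n\ge n_0(a)$ and $1\le m\le n$. A *ray* $\ell$ is a line meeting $\Omega$ in a segment of length $|\ell|>0$. At least one ray is assumed to have $|\ell|\ge1$. A *scan* is of one of the following two kinds.

**(P) Parallel beam.** There are $m$ line directions, with pairwise angles at least $1/(am)$. Each carries a family of parallel rays, in which consecutive rays are at distance between $1$ and $a$.

**(F) Fan beam.** There are $m$ sources on a circle of radius $R\in[2n,an]$ concentric with $\Omega$, with angular positions at least $1/(am)$ apart. Consecutive rays from a source make an angle $\delta\le a/n$ with $(R-3n/4)\sin\delta\ge1$. All rays meet the open disc inscribed in $\Omega$.

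To treat both kinds together, consider rays which, possibly after exchanging the coordinates, have the form

$$x=x_k(y)=u_k+t_ky,\qquad |t_k|\le1.$$

Let $Y_k=\{y:(x_k(y),y)\in\Omega\}$. We call the sequence a *pencil* if

$$1/b\le x_{k+1}(y)-x_k(y)\le b\qquad(0\le y\le n), \tag{3.1}$$

and if, whenever $y\in[0,n]$ is within distance $1$ of $Y_k\cup Y_{k+1}$,

$$x_{k+1}(y)-x_k(y)\ge\max\Big\{\sqrt{1+t_k^2},\ \sqrt{1+t_{k+1}^2}\Big\}. \tag{3.2}$$

For a suitable $b=b(a)$, each parallel view is a pencil. A fan has aperture below $30^\circ$ and splits by slope into at most two pencils. Indeed, for $0\le y\le n$ the points $(x_k(y),y)$ are within $1.6n$ of the centre of $\Omega$. Their distance from the source is thus of order $n$, which gives (3.1). The points in (3.2) are within $3n/4$ of the centre, which gives (3.2).

By (3.1), the number of rays is $M=O(mn)$, and $P$ has $O(mn^2)$ nonzero entries.

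### 3.2. The preconditioner

A *gap* $e=(k,k+1)$ is a pair of consecutive rays in a pencil. Put

$$l_e=|Y_k\cup Y_{k+1}|,\qquad \sigma_e=|Y_k\,\triangle\,Y_{k+1}|,\qquad \vartheta_e=\min\{1,(1+\sigma_e)^2/l_e\}.$$

The gap is *regular* if $\vartheta_e\le1/100$. In that case $l_e\ge100$ and $\sigma_e\le l_e/100$.

Define a lower bidiagonal $M\times M$ matrix $D$ as follows. For a regular gap $e=(k,k+1)$, set

$$(Dg)_{k+1}=\sqrt{l_e}\left(\frac{g_{k+1}}{|\ell_{k+1}|}-\frac{g_k}{|\ell_k|}\right). \tag{3.3}$$

We call this a regular row and also index it by $e$. Every other row is the corresponding row of the identity.

For a positive diagonal matrix $\Delta$, let $E$ be the bidiagonal Cholesky factor in

$$EE^T=I+D\Delta D^T,\qquad\text{and put}\qquad Q=Q_\Delta=E^{-1}D. \tag{3.4}$$

Both $Q$ and $Q^T$ can be applied in $O(M)$ operations, and $\|E^{-1}\|\le1$.

Set $G=PL^{-1}P^T$, $H=G+W^{-1}$ and $A_0=L+P^TWP$. The Woodbury and Sherman–Morrison identities give

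$$A_0^{-1}=L^{-1}-L^{-1}P^TH^{-1}PL^{-1},\qquad
A^{-1}=A_0^{-1}+\frac{A_0^{-1}v_0v_0^TA_0^{-1}}{1-v_0^TA_0^{-1}v_0}. \tag{3.5}$$

It therefore suffices to solve systems with $H$.

### 3.3. The algorithms

Let $S=P\Psi$, with columns $S_\nu$. Then $SS^T\asymp G$. A column of level $w$ has $O(mw)$ nonzero entries and is computed in $O(mw^2)$ operations. Thus $S$ has $O(mn^2)$ nonzero entries and is formed in $O(mn^2\log n)$ operations.

**Algorithm 3.1.** *Sparsification*

Step 1. Form $S$ and put $\gamma=\|S\|_F^2$. Let $i_0\ge0$ be the first integer with $2^{-i_0}\gamma\le1/\chi$. Put $\Delta_i=W^{-1}+2^{-i}\gamma I$ for $i\le i_0$, and $\Delta_{i_0+1}=W^{-1}$. Let $S'$ be empty and set $i:=0$.

Step 2. Put $F=[S',\Delta_i^{1/2}]$. Draw a matrix $\Theta$ as in (JL) with $O(\log\chi)$ rows. Compute $\Theta F^T(FF^T)^{-1}$ by conjugate gradients applied to $Q_{\Delta_i}FF^TQ_{\Delta_i}^T$.

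Step 3. Put

$$p_\nu=\min\big\{1,\ C\log\chi\,\big(\|\Theta F^T(FF^T)^{-1}S_\nu\|^2+n^{-2}\big)\big\}.$$

Form a new $S'$ by keeping each column $S_\nu/\sqrt{p_\nu}$ independently with probability $p_\nu$.

Step 4. If $i=i_0$, return $H'=S'S'^T+W^{-1}$ in factored form. Otherwise set $i:=i+1$ and go to Step 2.

We shall prove that $c_1H'\preceq H\preceq c_1^{-1}H'$ for a constant $c_1>0$.

**Algorithm 3.2.** *Solution of (1.2)*

Step 1. Compute $A_0^{-1}r$ and $A_0^{-1}v_0$ by (3.5). Solve each resulting system $Hq=r'$ by $O(\log(\chi/\varepsilon))$ iterations of

$$q:=q+c_1H'^{-1}(r'-Hq), \tag{3.6}$$

starting from zero. Apply $H'^{-1}$ by conjugate gradients on $QH'Q^T$, where $Q=Q_{W^{-1}}$.

Step 2. Combine the two vectors by the second formula in (3.5).

## 4. Spectral and complexity analysis

Throughout this section a scan of kind (P) or (F) is fixed, and

$$\rho=(m^2+\sqrt n)\log^3n.$$

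### 4.1. Spectrum of the preconditioned system

For a gap $e$, let $N_e$ be the set of pixels whose centres are within $b+1$ of one of its two ray segments. This set lies in a strip of bounded width and has $O(1+l_e)$ elements. By (3.1), each pixel belongs to $O(1)$ such sets per pencil. Define

$$\rho_1=m+\sum_e\vartheta_e,\qquad
\rho_2=\sum_{\substack{e,e'\text{ in}\\ \text{different pencils}}}\frac{|N_e\cap N_{e'}|^2}{(1+l_e)(1+l_{e'})}.$$

The first quantity measures boundary effects, and the second measures interaction between views. The matrix $D$ has $O(\rho_1)$ nonregular rows.

**LEMMA 4.1.** *We have $\rho_1\le C(m+\sqrt n)\log^2n$ and $\rho_2\le Cm^2\log^2n$.*

*Proof.* We use $\vartheta_e\le\min\{1,2/l_e\}+\min\{1,2\sigma_e^2/l_e\}$.

*Parallel beams.* For $t>0$, the ray $x=u+ty$ has vertical extent $\min\{n,(u+tn)/t,(n-u)/t\}$ in $\Omega$. Negative slopes are symmetric, and for $t=0$ the extent is $n$. Hence the $i$-th gap from the nearer end of a pencil satisfies

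$$1/l_e\le1/n+|t|/(i-1)\qquad(i\ge2). \tag{4.1}$$

In particular, $\sum_e(1+l_e)^{-1}\le C\log n$ in each pencil.

We have $\sigma_e\le2b/|t|$. Moreover, $\sigma_e=0$ unless a ray of the gap crosses a vertical side of $\Omega$, which happens for $O(1+|t|n)$ gaps. If $|t|\le n^{-1/2}$, the pencil therefore contributes $O(\sqrt n)$ to $\rho_1$. Otherwise (4.1) bounds its contribution by

$$C\log n+Ct^{-2}\big((1+|t|n)/n+|t|\log n\big)\le C|t|^{-1}\log n.$$

At most $C(1+ms)$ directions have $|t|\le s$. Summing over directions gives

$$\sum\min\{\sqrt n,1/|t|\}\le C\big(\sqrt n+m\log(2m)\big), \tag{4.2}$$

and the bound on $\rho_1$ follows.

For pencil $j$, put $\kappa_j=\sum_e\mathbf 1_{N_e}/(1+l_e)$. Bounded overlap gives $\|\kappa_j\|^2\le C\sum_e(1+l_e)^{-1}\le C\log n$. If pencils $i$ and $j$ make an angle $\varphi$, then $|N_e\cap N_{e'}|\le C/\sin\varphi$. Their contribution to $\rho_2$ is thus at most

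$$C\langle\kappa_i,\kappa_j\rangle/\sin\varphi\le C\log n/\sin\varphi.$$

By angular separation, the sum of $1/\sin\varphi$ over all pairs is $O(m^2\log(2m))$.

*Fan beams.* A ray meeting the inscribed disc has length of order $n$, so $l_e\ge cn$. Consider one vertical side of $\Omega$, and let $sn$ be the distance from the source to the line containing it. A ray of the pencil crossing this side has $|t_k|\asymp s$. There are $O(1+sn)$ such rays, and this side contributes $O(1/s)$ to $\sigma_e$ for their gaps. Its contribution to $\rho_1$ is therefore at most

$$C(1+sn)\min\{1,1/(s^2n)\}\le C\min\{\sqrt n,1/s\}.$$

Each side line is at distance $n/2\le R/4$ from the centre, so it crosses the source circle transversally. At most $C(1+ms)$ sources are within $sn$ of it. The summation (4.2) now bounds $\rho_1$.

Take two sources at distance $r$. For a pixel centre $z$, let $\varphi(z)$ be the angle between the lines from $z$ to the sources. Let $h(z)$ be its distance from the line joining them. Computing the area of the resulting triangle gives $\sin\varphi(z)\ge crh(z)/n^2$. If $z\in N_e\cap N_{e'}$, the angle between the two strips is $\varphi(z)+O(1/n)$. Hence

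$$|N_e\cap N_{e'}|\le\frac C{\sin\varphi(z)+1/n}\le\frac{Cn^2}{r(1+h(z))}.$$

By bounded overlap, this pair of sources contributes at most

$$Cr^{-1}\sum_z(1+h(z))^{-1}\le C(n/r)\log n$$

to $\rho_2$. The sum of $n/r$ over all pairs is $O(m^2\log(2m))$. Finally, two pencils from the same source have only $O(1)$ intersecting pairs $N_e,N_{e'}$, each contributing $O(1)$. $\square$

We next express the regular rows of $DP$ through $\nabla$. Let $e=(k,k+1)$ be regular and put $I_e=Y_k\cap Y_{k+1}$. On the vertical pixel edge with abscissa $p$ in row $i$, define

$$z_e(p,i)=\big|\{y\in I_e\cap[i,i+1):x_k(y)<p\le x_{k+1}(y)\}\big|.$$

Set $z_e=0$ on horizontal edges. Then $0\le z_e\le1$ and $\|z_e\|_1\le Cl_e$. Telescoping along each row gives

$$\langle z_e,\nabla f\rangle=\int_{I_e}\big(f(x_{k+1}(y),y)-f(x_k(y),y)\big)\,dy.$$

The number $(Pf)_k/|\ell_k|$ is the mean of $f(x_k(y),y)$ over $Y_k$. The uniform probability measure on $Y_k$ exceeds $l_e^{-1}\mathbf 1_{I_e}dy$ by a nonnegative measure of mass $\sigma_e/l_e$. The same holds for $Y_{k+1}$. Consequently

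$$(DPf)_e=l_e^{-1/2}\langle z_e,\nabla f\rangle+\langle b_e,f\rangle,\qquad \|b_e\|_1\le2\sigma_e/\sqrt{l_e}.$$

Let $Z$ have columns $z_e/\sqrt{l_e}$, and let $B$ have rows $b_e^T$. Using (2.2), we obtain

$$(DP)_{\rm reg}=Z^T\nabla+B,\qquad \|BL^{-1/2}\|_F^2\le C\rho_1\log n. \tag{4.3}$$

Lower bounds require test images. Let $\phi_e$ be the indicator of the pixels whose centres lie strictly to the right of the midline $x=(x_k(y)+x_{k+1}(y))/2$. Let $U$ have columns $\nabla\phi_e/\sqrt{l_e}$.

Both $z_e$ and $\nabla\phi_e$ are bounded by $1$ and supported on edges between pixels of $N_e$. For $\nabla\phi_e$ this holds because, wherever the midline is in $\Omega$, one of the two rays is in $\Omega$ at the same height.

If $\Gamma$ is $Z^TZ$, $U^TU$ or $Z^TU$, write $\Gamma=\Gamma_{\rm d}+\Gamma_{\rm o}$, where $\Gamma_{\rm d}$ retains the entries for gaps in the same pencil. The size and bounded overlap of the sets $N_e$ give

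$$\|\Gamma_{\rm d}\|\le C,\qquad \|\Gamma_{\rm o}\|_F^2\le C\rho_2. \tag{4.4}$$

**LEMMA 4.2.** *The matrix $T=(Z^TU)_{\rm d}$ is invertible, and $\|T^{-1}\|\le C$.*

*Proof.* Fix a regular gap $e=(k,k+1)$. Write $\bar y=\lfloor y\rfloor+1/2$. In the row containing $y$, the image $\phi_e$ changes value at the abscissa

$$p(y)=\big\lfloor(x_k(\bar y)+x_{k+1}(\bar y)+1)/2\big\rfloor.$$

For a regular gap $e'=(j,j+1)$ in the same pencil,

$$\langle z_{e'},\nabla\phi_e\rangle=\big|\{y\in I_{e'}:x_j(y)<p(y)\le x_{j+1}(y)\}\big|. \tag{4.5}$$

If $k\ge j+2$ and $y\in I_{e'}$, then (3.2) gives

$$p(y)>x_{j+2}(\bar y)-\tfrac12\ge x_{j+1}(\bar y)+\tfrac12\ge x_{j+1}(y).$$

Similarly, $p(y)<x_j(y)$ if $k\le j-2$. Thus $T$ is tridiagonal.

Put

$$\alpha=|\{y\in Y_k:x_k(y)\ge p(y)\}|,\qquad \beta=|\{y\in Y_{k+1}:x_{k+1}(y)<p(y)\}|.$$

The quantity (4.5) is at most $\alpha$ for $j=k-1$ and at most $\beta$ for $j=k+1$. For $j=k$ it is at least $|I_e|-\alpha-\beta$. We claim that

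$$\alpha+\beta\le0.44(l_e+2)\le0.45\,l_e. \tag{4.6}$$

At most $l_e+2$ consecutive rows meet $Y_k\cup Y_{k+1}$. In each of them, (3.2) and $\sqrt{1+t^2}\ge1+2t^2/5$ give

$$p-x_k(\bar y)>t_k^2/5,\qquad x_{k+1}(\bar y)-p\ge t_{k+1}^2/5.$$

The row therefore contributes at most $1/2-|t_k|/5$ to $\alpha$ and at most $1/2-|t_{k+1}|/5$ to $\beta$. It cannot contribute to both, since both displayed distances would then be below $1/2$, contradicting (3.2). This proves (4.6) if both slopes have modulus at least $0.3$.

Otherwise $|t_k|+|t_{k+1}|\le0.7$, because (3.1) implies $|t_k-t_{k+1}|\le b/n\le0.1$. A row contributes only if one of the rays crosses an integer abscissa inside it. There are at most $0.7(l_e+2)+2$ such rows, each contributing at most $1/2$. This again proves (4.6).

Since $|I_e|\ge0.99\,l_e$, the diagonal entries of $T$ are at least $0.54$. An adjacent gap shares a ray with $e$, so $l_{e'}\ge0.99\,l_e$. The off-diagonal entries in each column therefore sum to at most $0.45/\sqrt{0.99}<0.46$.

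Hence $T=(I+K)\operatorname{diag}(T)$, where $K$ is tridiagonal and $\|K\|_{1\to1}\le0.86$. Each row of $K^j$ has at most $2j+1$ nonzero entries, so $\|K^j\|\le\sqrt{2j+1}\,(0.86)^j$. The Neumann series proves the lemma. $\square$

**THEOREM 4.3.** *For every scan of kind (P) or (F) and every positive diagonal $\Delta$, the matrix $Q_\Delta(G+\Delta)Q_\Delta^T$ has*

*(i) at most $C\rho$ eigenvalues outside $[c,C]$;*

*(ii) at most $C(m+\sqrt n)\log^3n$ eigenvalues above $C\sqrt m$.*

*The constants $c,C>0$ depend only on $a$. The same conclusions hold for $DGD^T$ and, with adjusted constants, when $G+\Delta$ is replaced by a spectrally equivalent matrix.*

*Proof.* We repeatedly use the following consequence of the singular value decomposition: for any matrix $K$ and any $\tau>0$,

$$\|Kq\|\le\tau\|q\|\quad\text{on a subspace of codimension at most }\|K\|_F^2/\tau^2. \tag{4.7}$$

First consider $\hat G=DGD^T$. Restrict to vectors $q$ supported on regular rows, which costs $O(\rho_1)$ dimensions. Put

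$$J(q)=\sup_{\nabla f\ne0}\frac{\langle Zq,\nabla f\rangle}{\|\nabla f\|}=\|L^{-1/2}\nabla^TZq\|\le\|Zq\|.$$

By (4.3),

$$\big|(q^T\hat Gq)^{1/2}-J(q)\big|\le\|L^{-1/2}B^Tq\|. \tag{4.8}$$

For the lower bound, let $p=T^{-1}q$ and $f=\sum_ep_e\phi_e/\sqrt{l_e}$, so that $\nabla f=Up$. By (4.4), (4.7) and Lemma 4.2, a further restriction of codimension $O(\rho_2)$ ensures

$$\|(Z^TU)_{\rm o}\,p\|\le\tfrac12\|q\|,\qquad \|(U^TU)_{\rm o}\,p\|\le\|q\|.$$

Then $\langle Zq,Up\rangle\ge\|q\|^2/2$ and $\|Up\|\le C\|q\|$. Thus $J(q)\ge c_0\|q\|$ for a constant $c_0>0$. By (4.3) and (4.7), the right side of (4.8) is at most $c_0\|q\|/2$ after another restriction of codimension $O(\rho_1\log n)$. By Lemma 4.1, we conclude that $q^T\hat Gq\ge c\|q\|^2$ on a subspace of codimension $O(\rho)$.

For the upper bound, let $k\ge1$. Apply (4.7) to $(Z^TZ)_{\rm o}$ and to $L^{-1/2}B^T$. Together with (4.8), this gives

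$$q^T\hat Gq\le C\big(1+\sqrt{\rho_2/k}\big)\|q\|^2$$

on a subspace of codimension at most $k+C\rho_1\log n$. Take first $k=\rho$ and then $k=m\log^2n$. The min–max principle yields (i) and (ii) for $\hat G$.

Finally, the Rayleigh quotient of $Q_\Delta(G+\Delta)Q_\Delta^T$ at $E^Tq$ is

$$\frac{q^T\hat Gq+q^TD\Delta D^Tq}{\|q\|^2+q^TD\Delta D^Tq}.$$

It lies between $1$ and the Rayleigh quotient of $\hat G$ at $q$. All the subspace bounds therefore carry over, uniformly in $\Delta$. Spectral equivalence changes them only by constants. $\square$

The term $m^2$ cannot be removed. It comes from the classical moment conditions of the Radon transform.

**PROPOSITION 4.4.** *Fix $m$ distinct parallel-beam directions, with unit-spaced rays covering all of $\Omega$. As $n\to\infty$, at least $m(m-1)/2$ eigenvalues of $DGD^T$ are $O(n^{-2})$. Here constants may depend on the directions.*

*Proof.* Write the rays as $z\cdot\theta_j=s_{jk}$. By counting dimensions, the tuples $\pi=(\pi_1,\dots,\pi_m)$ of polynomials of degree at most $m-2$ with $\sum_j\pi_j(z\cdot\theta_j)\equiv0$ form a space of dimension at least $m(m-1)/2$. Take $\pi$ of unit norm in this space, and put $\xi_{jk}=\pi_j(s_{jk}/n)$.

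The number $\xi^TPf$ is a sum of Riemann sums whose integrals add to zero. The variation of each projection is at most the total variation of $f$ extended by zero. Hence

$$|\xi^TPf|\le C(\|\nabla f\|_1+\|f\|_1/n)\le Cn\|f\|_L,$$

and $\xi^TG\xi\le Cn^2$.

Choose a nonzero smooth $\zeta_j\ge0$, compactly supported inside the projection of the unit square on $\theta_j$. Put $g_{jk}=|\ell_{jk}|(\zeta_j\pi_j)(s_{jk}/n)$. Only $O(1)$ gaps at each end of a pencil are nonregular. For large $n$ we thus have $\|Dg\|\le C$ and $\xi^Tg\ge cn^2$. The vector $q=D^{-T}\xi$ therefore satisfies $\|q\|\ge cn^2$ and $q^TDGD^Tq\le Cn^2$. The min–max principle completes the proof. $\square$

### 4.2. Complexity of the algorithms

We first record how errors propagate. The norms of $P$, $S$, $D$ and $L^{\pm1}$ are $n^{O(1)}$. So is $\|D^{-1}\|$, as one sees by summing (3.3).

Also $\|A^{-1}\|\le\chi^{O(1)}$. Indeed, the mean of $f$ on a ray of length at least $1$ has modulus at most $\sqrt\chi\,\|f\|_A$, and any two pixel values differ by at most $\sqrt{2n}\,\|\nabla f\|$. The denominator in (3.5) equals $(1+v_0^TA^{-1}v_0)^{-1}\ge\chi^{-O(1)}$.

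Thus every matrix inverted below, and its inverse, has norm $\chi^{O(1)}$. Solves are nested to a bounded depth, and (3.6) will be a contraction. It therefore suffices to perform inner solves to accuracy $(\varepsilon/\chi)^C$, with a sufficiently large constant at each depth. This is what "solve" means below.

Coarse columns of $S$ have many nonzero entries. The next lemma shows that few of them are sampled.

**LEMMA 4.5.** *For every positive diagonal $\Delta$ and every level $w$,*

$$\sum_{\nu\text{ of level }w}S_\nu^T(SS^T+\Delta)^{-1}S_\nu\le C(\rho+mn/w).$$

*Proof.* Let $\Psi^{(w)}$ and $S^{(w)}$ consist of the columns of level $w$. Put $X=Q(SS^T+\Delta)Q^T$ and $K=X^{-1/2}QS^{(w)}$. The sum equals $\|K\|_F^2$, and $\|K\|\le1$.

Let $\Pi_1$ be the spectral projector of $X$ for eigenvalues below $c$. Let $\Pi_2$ be the orthogonal projector onto the span of the nonregular rows of $DS^{(w)}$. Both have rank $O(\rho)$, by Theorem 4.3 and Lemma 4.1. Since $\|E^{-1}\|\le1$,

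$$\|K\|_F^2\le C\rho+\|(I-\Pi_1)K(I-\Pi_2)\|_F^2\le C\rho+C\|(Z^T\nabla+B)\Psi^{(w)}\|_F^2.$$

Lemma 2.1 and (4.3) give $\|B\Psi^{(w)}\|_F^2\le C\|BL^{-1/2}\|_F^2\le C\rho$.

Fix a regular gap $e$. For a column $\psi$ of level $w$, the supports of $z_e$ and $\nabla\psi$ share $O(w)$ edges, so $|\langle z_e,\nabla\psi\rangle|\le C$. Bounded overlap also gives

$$\sum_\psi|\langle z_e,\nabla\psi\rangle|\le C\|z_e\|_1/w\le Cl_e/w.$$

Each row of $Z^T\nabla\Psi^{(w)}$ therefore has squared norm $O(1/w)$. There are $O(mn)$ rows. $\square$

Call $S'$ a *sketch* for $\Delta$ if it has $\tilde O(mn\sqrt\rho)$ nonzero entries and

$$\tfrac12(SS^T+\Delta)\preceq S'S'^T+\Delta\preceq\tfrac32(SS^T+\Delta). \tag{4.9}$$

**LEMMA 4.6.** *If $S'$ is a sketch for $\Delta$ and $\|\Delta^{\pm1}\|\le\chi^{O(1)}$, then a system with $S'S'^T+\Delta$ can be solved in $\tilde O(mn\rho^{3/2})$ operations.*

*Proof.* A product with $X=Q(S'S'^T+\Delta)Q^T$ costs $\tilde O(mn\sqrt\rho)$. By Theorem 4.3, $X$ has $O(\rho)$ eigenvalues $\lambda_i$ outside $[c,C]$. Each is at least $\chi^{-O(1)}$. In (CG), take

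$$\pi(x)=(1-x/C)^k\prod_i(1-x/\lambda_i).$$

This polynomial vanishes at the outliers. On $[c,C]$ its modulus is at most $(1-c/C)^k\chi^{O(\rho)}$. Hence $O(\rho\log(\chi/\varepsilon))$ steps suffice. $\square$

**THEOREM 4.7.** *Consider a scan of kind (P) or (F), a positive diagonal $W$, and $0<\varepsilon<1$. With probability at least $1-1/n$, Algorithm 3.1 takes $\tilde O(mn^2+m^4n)$ operations and has the following outcome. For every $r$, Algorithm 3.2 returns an image $f$ with*

$$\|f-A^{-1}r\|_A\le\varepsilon\|A^{-1}r\|_A \tag{4.10}$$

*in $\tilde O(mn^2+m^4n)$ operations.*

*Proof.* We show inductively that stage $i$ of Algorithm 3.1 begins with a sketch for $\Delta_i$. The empty matrix is a sketch for $\Delta_0$, because $\Delta_0\succeq SS^T$.

Suppose the claim holds at stage $i$. Since $\Delta_{i+1}\preceq\Delta_i\preceq2\Delta_{i+1}$, we have $FF^T\asymp SS^T+\Delta_{i+1}$, with constants independent of $i$. Thus

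$$\|F^T(FF^T)^{-1}S_\nu\|^2=S_\nu^T(FF^T)^{-1}S_\nu\asymp\tau_\nu:=S_\nu^T(SS^T+\Delta_{i+1})^{-1}S_\nu.$$

By (JL), the bracket in Step 3 is comparable to $\tau_\nu+n^{-2}$. The term $n^{-2}$ absorbs the errors of the solves. Fact (S) now gives (4.9) for $\Delta_{i+1}$.

By Lemma 4.5 and the scalar Chernoff bound, at most $C(\rho+mn/w)\log\chi$ columns of level $w$ are kept. There are only $O(n^2/w^2)$ columns at that level, each with $O(mw)$ nonzero entries. The level therefore contributes at most

$$Cm^2n\log\chi+Cm\min\{w\rho\log\chi,\ n^2/w\}\le Cmn\sqrt\rho\,\log\chi$$

nonzero entries. There are $O(\log n)$ levels, so the new $S'$ is a sketch.

There are $O(\log\chi)$ stages, and the constants can be chosen so that each fails with probability at most $\chi^{-3}$. A stage uses $O(\log\chi)$ solves from Lemma 4.6 and $O(\log\chi)$ products with $S^T$. The total cost is

$$\tilde O(mn^2+mn\rho^{3/2})=\tilde O(mn^2+m^4n).$$

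At termination, $H'\asymp SS^T+W^{-1}\asymp H$. Iteration (3.6) therefore contracts the error in the $H$-norm by the factor $1-c_1^2$. Each step uses one product with each of $P$, $P^T$ and $L^{-1}$, and one solve from Lemma 4.6. Formula (3.5) then yields (4.10) within the stated cost. $\square$

For repeated solves, the outliers can be removed in advance. Storing all their eigenvectors would cost $\tilde O(m^3n)$ or more per application. We instead lift the small eigenvalues by a diagonal modification and undo it with a small dense matrix.

**THEOREM 4.8.** *Under the assumptions of Theorem 4.7, there is a preprocessing of cost $\tilde O(m^3n^3)$, independent of $r$, which succeeds with probability at least $1-2/n$. Afterwards, (4.10) is achieved for every $r$ in $\tilde O(mn^2+m^4)$ operations.*

*Proof.* Run Algorithm 3.1. Only the solves with $H'$ in (3.6) need to be accelerated. Form $X=QH'Q^T$ and its eigendecomposition, at cost $\tilde O(m^3n^3)$.

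*Large eigenvalues.* Let $\tau=C\sqrt m$ be the threshold in Theorem 4.3(ii). By functional calculus, define

$$\Gamma=\min\{1,\tau X^{-1}\}^{1/2},\qquad X_1=\Gamma X\Gamma=\min\{X,\tau\}.$$

The matrix $\Gamma-I$ has rank $\tilde O(m+\sqrt n)$, and we store it in factored form. A product with $\Gamma$ or $X_1$ then costs $\tilde O(mn(m+\sqrt n))$.

*Small eigenvalues.* Let the columns of $V$ be orthonormal eigenvectors of $X_1$ for its $O(\rho)$ eigenvalues below $c$. Denote the rows of $V$ by $V_i^T$. Select each row independently with probability

$$p_i=\min\{1,\ C\log\chi\,(\|V_i\|^2+m/n)\}\ge m/n.$$

Let $J$ consist of the corresponding columns of the identity. Since $Mm/n=O(m^2)$, we have $\sum_ip_i=\tilde O(\rho)$. Apply the Chernoff bound, and apply (S) to $\sum_iV_iV_i^T=I$. With probability at least $1-1/n$, the matrix $J$ has $\tilde O(\rho)$ columns and

$$\|J^Tv\|^2\ge\frac m{2n}\|v\|^2\qquad(v\in\operatorname{range}V).$$

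Put $X_2=X_1+JJ^T$. Decompose any vector as $q=v+v'$, with $v\in\operatorname{range}V$ and $v'$ orthogonal to that range. Then

$$q^TX_2q\ge c\|v'\|^2+\|J^Tq\|^2,\qquad \frac m{2n}\|v\|^2\le2\|J^Tq\|^2+2\|v'\|^2.$$

Consequently $c'(m/n)I\preceq X_2\preceq(\tau+1)I$, and $X_2$ has condition number $O(n/\sqrt m)$.

*The solve.* Store the dense matrix $K=I+J^TX_1^{-1}J$. The Woodbury identity gives $K=(I-J^TX_2^{-1}J)^{-1}$, and hence

$$X_1^{-1}=X_2^{-1}+X_2^{-1}JKJ^TX_2^{-1},\qquad H'^{-1}=Q^T\Gamma X_1^{-1}\Gamma Q.$$

By (CG), a solve with $X_2$ takes $\tilde O(n^{1/2}m^{-1/4})$ steps. A product with $K$ costs $\tilde O(\rho^2)$. A solve with $H'$ therefore costs

$$\tilde O\big(m^{7/4}n^{3/2}+m^{3/4}n^2+m^4\big).$$

Since $m^{7/4}n^{3/2}=(mn^2)^{3/4}(m^4)^{1/4}\le mn^2+m^4$, the theorem follows. $\square$

**COROLLARY 4.9.** *After a successful preprocessing as in Theorem 4.8, the first $N$ iterates of (2.1) can be approximated so that*

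$$\|\tilde f^k-f^k\|_A\le\varepsilon\|W^{1/2}g\|\qquad(1\le k\le N),$$

*using $(mn^2+m^4)\log^{O(1)}(N\chi/\varepsilon)$ operations per iteration.*

*Proof.* We use the Douglas–Rachford form of (2.1) [10]. Put $\gamma=\|W^{1/2}g\|$ and $f(v)=A^{-1}(\nabla^Tv+P^TWg)$. This is a least-squares solution, so

$$\|f(v)\|_A\le\|v\|+\gamma,\qquad \|f(v)-f(v')\|_A\le\|v-v'\|.$$

The variable $v^k=d^{k+1}-s^k$ satisfies $v^0=0$ and

$$v^{k+1}=\tfrac12v^k+\tfrac12(2\operatorname{shrink}-I)\big(2\nabla f(v^k)-v^k\big).$$

This map is nonexpansive, because $2\operatorname{shrink}-I$ is nonexpansive and $0\preceq\nabla A^{-1}\nabla^T\preceq I$. Its value at zero has norm at most $\gamma$.

Solve each system to relative accuracy $\eta=\varepsilon/(3N^2)$. This perturbs the update by at most $\eta(\|\tilde v^k\|+\gamma)$. Thus $\|\tilde v^{k+1}\|\le(1+\eta)(\|\tilde v^k\|+\gamma)$, which gives $\|\tilde v^k\|+\gamma\le3N\gamma$ for $k<N$. Adding the perturbations and the error of the last solve gives $\|\tilde f^k-f^k\|_A\le3N^2\eta\gamma=\varepsilon\gamma$. $\square$

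## 5. Conclusions

For the planar scans of Subsection 3.1, the split Bregman system has a usable structure. In data space it is equivalent to independent one-dimensional problems, except on a space of dimension $\tilde O(m^2+\sqrt n)$. This yields a solver of cost $\tilde O(mn^2)$ for $m\le n^{1/3}$, and the same cost per solve after preprocessing for $m\le n^{2/3}$. The regularization parameter and the ray weights affect the cost only through logarithms. In these ranges, linearization is not needed to reach the cost of one projection per iteration, up to logarithmic factors.

We do not obtain a nearly linear bound when $m$ is much larger than $n^{2/3}$, when rays are closer than one pixel, or in three dimensions. The bounds are asymptotic and assume exact arithmetic. We have not optimized the constants or carried out numerical experiments, so we make no claim about speed at particular image sizes.
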